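# A Sharp Threshold for Convex Bias-Free Rank Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex rank penalties shrink the solution, while bias-free penalties usually make the objective non-convex. We determine when this trade-off can be avoided. We first give a closed-form non-separable penalty that vanishes on matrices of rank at most $k$ and makes the quadratic envelope relaxation strongly convex under RIP. For moderate noise, the resulting convex program returns exactly the rank-constrained least squares solution. We then find the exact number of Gaussian measurements at which this becomes possible. For $n\times n'$ matrices with $n/k\to\infty$ it is
$$\frac{2}{\zeta^2}\,k\,(\sqrt n+\sqrt{n'})^2\log\frac nk ,$$
where $\zeta=1.3069\ldots$ is Davis's constant from martingale theory. Above this threshold a single penalty, chosen before the operator is drawn, succeeds. Below it, every function of the singular values that is bias-free and keeps the objective convex is constant.

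## 1 Introduction

Many inverse problems in computer vision and statistics become well posed once the unknown matrix is assumed to have low rank. Olsson, Gerosa and Carlsson [1] model soft and hard versions of this assumption by
$$G(\operatorname{rank}X)+\|\mathcal AX-b\|^2,\qquad G(j)=g_1+\dots+g_j, \tag{1}$$
where $\mathcal A:\mathbb R^{n\times n'}\to\mathbb R^m$ is linear, $n\le n'$, and $0\le g_1\le g_2\le\dots$. We assume that an upper bound $k<n$ on the rank is known, so that $g_i$ is finite exactly for $i\le k$.

The usual convex surrogate for the rank is the nuclear norm. Its guarantees rest on the restricted isometry property (RIP)
$$(1-\delta_r)\|X\|^2\le\|\mathcal AX\|^2\le(1+\delta_r)\|X\|^2\qquad(\operatorname{rank}X\le r),$$
which Gaussian operators satisfy once $m$ is of order $rn'$ [2, 3]. The nuclear norm shrinks the singular values, so its output does not solve (1). Quadratic envelopes [4, 5] remove this bias at the cost of convexity. Their low rank stationary points are analysed in [1, 6], and [1] also excludes local minimizers of high rank when $\|\mathcal A\|<1$ and $\delta_{2k}<1/2$. Comparing traces shows that these two conditions force $m>nn'/2$. Guarantees with far fewer measurements are known for separable non-convex penalties [7] and for factored formulations [8, 9]. They describe the critical points of objectives that remain non-convex.

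A different line of work looks for non-convex penalties that leave the whole objective convex. Selesnick and Bayram [10] showed that separable penalties are of little use for this when $\mathcal A$ has a nullspace. Selesnick [11] constructed non-separable ones from the operator itself, which reduce the bias. To our knowledge, none of this work gives a tractable convex relaxation that returns the rank-constrained least squares solution when $m\ll nn'$.

In this paper we construct such a relaxation. We then determine, with the sharp constant, the number of Gaussian measurements needed by any relaxation whose penalty depends only on the singular values.

### 1.1 Relaxations

We write $\tilde x_1\ge\dots\ge\tilde x_n$ for the singular values of $X$. The Frobenius, nuclear and operator norms are $\|X\|$, $\|X\|_*$ and $\|X\|_{\rm op}$, and $\Sigma_j$ is the set of matrices of rank at most $j$. A function is *spectral* if it depends only on $\tilde x$. Throughout,
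$$L=\log(n/k),\qquad d=(\sqrt n+\sqrt{n'})^2 .$$

For $\gamma>0$, the quadratic envelope of the penalty in (1) is
$$\mathcal R_g=\big(G(\operatorname{rank}\cdot)+\gamma\|\cdot\|^2\big)^{**}-\gamma\|\cdot\|^2 .$$
It can be evaluated from one SVD [4]. We add a second penalty and minimize
$$F(X)=\Psi(X)+\mathcal R_g(X)+\|\mathcal AX-b\|^2. \tag{2}$$
We call a spectral function $\Psi\ge0$ a *$\gamma$-convexifier* if it vanishes on $\Sigma_k$ and $\Psi(X)+\|\mathcal AX\|^2-\gamma\|X\|^2$ is strongly convex.

Our explicit example uses the exponent $p=1+\frac1{2(L+1)}$. Put $\Psi_0=0$ on $\Sigma_k$, and elsewhere
$$\Psi_0(X)=\sum_{\tilde x_i<\tau}\big(\tau^{2-p}\tilde x_i^{\,p}-\tilde x_i^2\big),\qquad\text{where }\ \sum_i\min(1,\tilde x_i/\tau)^p=k. \tag{3}$$

## 2 Motivation

Suppose that $R(X)+\|\mathcal AX\|^2$ is convex. Then $R$ is convex along the nullspace of $\mathcal A$. If $R$ is spectral, it is also convex along every rotated copy of that nullspace. A separable penalty that is constant for large singular values is bounded. It is therefore constant along all these directions, and hence everywhere. Non-separability is thus necessary.

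The non-separable envelopes of [1] do not suffice either. With $p=1$, formula (3) gives the envelope of the hard rank constraint, which is the squared spectral $k$-support norm [12, 13] minus $\|X\|^2$. Near the identity it equals $\|X\|_*^2/k-\|X\|^2$. This is strictly concave along a face of the nuclear norm ball of dimension $n(n+1)/2-1$, and for smaller $m$ the face contains a nullspace direction.

Taking $p$ slightly above $1$ curves these faces without changing the penalty on $\Sigma_k$. The device is familiar from mirror descent [14], where it costs a logarithmic factor. Our main result shows that the factor is unavoidable here and gives its exact coefficient.

## 3 Theoretical Results

### 3.1 What does the convex problem return?

**Theorem 3.1.** *Let $\Psi$ be a $\gamma$-convexifier. Then (2) is a strongly convex lower bound of (1) for every $b$. Suppose that $O$ has rank $j$, with $1\le j\le k$, and minimizes $\|\mathcal AX-b\|$ over $\Sigma_j$. If*
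$$\gamma\tilde o_j^2\ge g_j\quad\text{and}\quad\|\mathcal A^*(b-\mathcal AO)\|_{\rm op}\le\min\{\gamma\tilde o_j,\sqrt{\gamma g_{j+1}}\}, \tag{4}$$
*then $O$ is the unique minimizer of both (1) and (2).*

*Let $b=\mathcal AY+\epsilon$ with $\operatorname{rank}Y=j$, and put $a=\sqrt{1+\delta_1}$. Then such an $O$ exists whenever*
$$\sqrt{\gamma g_{j+1}}\ge a\|\epsilon\|\quad\text{and}\quad\tilde y_j>\frac{2\|\epsilon\|}{\sqrt\gamma}+\max\Big\{\sqrt{\frac{g_j}\gamma},\frac{a\|\epsilon\|}\gamma\Big\}.$$

The proof is in Appendix B. Conditions of the form (4) are used in [1] to show that $O$ is stationary. With a convexifier, the same conditions let one convex program select the rank and solve the fixed rank problem.

### 3.2 Convexity under RIP

**Theorem 3.2.** *Let $s\ge11k(L+1)$ be an integer and suppose that $\delta_{2s}\le\delta<\frac12$. Then $\delta\Psi_0$ is a $\gamma$-convexifier for every $\gamma<1-2\delta$.*

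The proof is in Appendix C. No bound on $\|\mathcal A\|$ is needed. Gaussian operators satisfy the hypothesis when $m\ge Ckn'(L+1)$ [3]. Values and subgradients of (2) cost one SVD, so standard convex methods apply.

### 3.3 The Measurement Threshold

Let $\zeta=1.3069\ldots$ be the positive zero of
$$\phi(z)=e^{z^2/2}-z\int_0^ze^{t^2/2}\,dt,$$
and put $K_*=2/\zeta^2=1.1709\ldots$. Davis [17] showed that $\zeta$ is the best constant in the inequality $\mathbb E|B_T|\le\zeta\,\mathbb E\sqrt T$ for Brownian stopping times.

We can now state the main result.

**Theorem 3.3.** *Let $n/k\to\infty$, let $n'/n$ have a finite limit, and let $\mathcal A$ have independent $N(0,1/m)$ entries. Fix $K>0$.*

*(a) Suppose that $K>K_*$ and $m\ge KkdL$. There are $\gamma>0$, depending only on $K$, and $\Psi$, depending only on $K,k,n,n'$, such that $\Psi$ is a $\gamma$-convexifier with probability tending to one.*

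*(b) Suppose that $K<K_*$ and $m\le KkdL$. With probability tending to one, every real-valued spectral $R$ that is bounded above on $\Sigma_k$ and makes $R(X)+\|\mathcal AX\|^2$ convex is constant.*

For square matrices the threshold is approximately $4.68\,kn\log(n/k)$. The rank $k$ may be fixed or grow with $n$. In (b) the penalty may depend on $\mathcal A$, and it need not be smooth, monotone or computable.

The two parts are proved in Appendices D and E. Part (a) uses a smoothing related to the NormalHedge potential [15]. Part (b) tests convexity with a martingale, in the tradition of [16], and involves a square-root boundary as in [17, 18].

Below the threshold, exactness fails even without noise.

**Corollary 3.4.** *On the event in (b), let $R$ be real-valued and spectral, with $R(X)+\|\mathcal AX\|^2$ convex. For every $\tau>0$ there is a $Y$ of rank $k$, with $\tilde y_k\ge\tau$, that is not the unique minimizer of $R(X)+\|\mathcal A(X-Y)\|^2$.*

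*Proof.* Suppose not. Then $|R(Y)-R(Y')|\le\|\mathcal A(Y-Y')\|^2$ for any two such matrices. Varying the singular values continuously shows that $R$ takes a single value $R_0$ on them.

Any $X\in\Sigma_k$ is an average of such matrices, obtained by replacing those of its first $k$ singular values that are below $\tau$ by $\pm\tau$. Jensen's inequality gives $R(X)\le R_0+\|\mathcal A\|^2k\tau^2$. Hence $R$ is constant. Since $m<nn'$, no minimizer is then unique. ∎

## 4 Conclusions

A non-separable rank penalty can be free of bias and still give a convex problem. For Gaussian operators and spectral penalties, the transition occurs at $K_*kd\log(n/k)$ measurements.

The closed-form penalty (3) reaches this threshold up to a constant factor. The penalty that attains $K_*$ is defined by a supremum, and we give no efficient algorithm for evaluating it. Our lower bound does not cover specially designed operators, or penalties that use the singular vectors.

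## References

1. C. Olsson, D. Gerosa, M. Carlsson. Relaxations for non-separable cardinality/rank penalties. arXiv:2107.04349.
2. B. Recht, M. Fazel, P. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Rev.* 52, 2010.
3. E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory* 57, 2011.
4. V. Larsson, C. Olsson. Convex low rank approximation. *Int. J. Comput. Vis.* 120, 2016.
5. M. Carlsson. On convex envelopes and regularization of non-convex functionals without moving global minima. arXiv:1811.03439.
6. M. Carlsson, D. Gerosa, C. Olsson. An unbiased approach to low rank recovery. arXiv:1909.13363.
7. P.-L. Loh, M. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* 45, 2017.
8. S. Bhojanapalli, B. Neyshabur, N. Srebro. Global optimality of local search for low rank matrix recovery. *NIPS*, 2016.
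9. A. McRae, R. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.
10. I. Selesnick, İ. Bayram. Enhanced sparsity by non-separable regularization. arXiv:1511.00721.
11. I. Selesnick. Sparse regularization via convex analysis. *IEEE Trans. Signal Process.* 65, 2017.
12. A. Argyriou, R. Foygel, N. Srebro. Sparse prediction with the k-support norm. *NIPS*, 2012.
13. A. McDonald, M. Pontil, D. Stamos. New perspectives on k-support and cluster norms. *J. Mach. Learn. Res.* 17, 2016.
14. S. Kakade, S. Shalev-Shwartz, A. Tewari. Regularization techniques for learning with matrices. arXiv:0910.0610.
15. K. Chaudhuri, Y. Freund, D. Hsu. A parameter-free hedging algorithm. *NIPS*, 2009.
16. G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.* 20, 1975.
17. B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J.* 43, 1976.
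18. L. Shepp. A first passage problem for the Wiener process. *Ann. Math. Statist.* 38, 1967.
19. T. Cai, A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory* 60, 2014.
20. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.
21. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.

## A Preliminaries on Second Differences

Auxiliary letters are reused between appendices. Put
$$\Delta_HF(X)=\tfrac12\big(F(X+H)+F(X-H)\big)-F(X),\qquad D^2F(X;H)=\liminf_{t\downarrow0}\frac{2\Delta_{tH}F(X)}{t^2}.$$
A bound $\Delta_HF\ge c$ that holds at every $X$ passes to pointwise suprema. A continuous $F$ is convex if $\Delta_HF\ge0$ for all $H$.

**Lemma A.1.** *Let $U+C\|\cdot\|^2$ be convex and let $R(X)=\sup_{\tau>0}\tau^2U(X/\tau)$ be finite. Then $R+C\|\cdot\|^2$ is convex. Fix $H$ and $c$. Suppose that for every $X\notin\Sigma_k$ the supremum is attained at some $\tau$ with $D^2U(X/\tau;H)\ge2c$. Then $\Delta_HR\ge c$ everywhere.*

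*Proof.* The first claim holds because a supremum of convex functions is convex.

For $X\notin\Sigma_k$, the function $\tau^2U(\cdot/\tau)$ touches $R$ from below at $X$, so $D^2R(X;H)\ge2c$. The line $X+\mathbb RH$ meets $\Sigma_k$ in finitely many points. Between them, $R(X+tH)-ct^2$ is convex by Schwarz's theorem on symmetric second derivatives. The first claim excludes concave corners at these points. The case $X\in\Sigma_k$ follows by continuity. ∎

**Lemma A.2.** *Let $f$ be even, convex and $C^1$, with $f(0)=0$. Let $\chi\ge0$ be even and continuous, with*
$$|s-t|\le\tfrac12\big(\chi(s)+\chi(t)\big)\,|f'(s)-f'(t)|\qquad(s,t\in\mathbb R).$$
*Put $P(X)=\sum_if(\tilde x_i)$. For $0\le j<n$, whenever the denominator is positive,*
$$D^2P(X;H)\ge\frac{\big(\|H\|_*-\sqrt{2j}\,\|H\|\big)_+^2}{\sum_{i>j}\chi(\tilde x_i)+n\chi(0)}.$$

*Proof.* Let $H'$ be the compression of $H$ to the orthogonal complements of the first $j$ left and right singular vectors of $X$. Let $W$ be the partial isometry in the polar decomposition of $H'$. The matrix $H-H'$ has rank at most $2j$ and norm at most $\|H\|$, so
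$$\langle W,H\rangle=\|H'\|_*\ge\|H\|_*-\sqrt{2j}\,\|H\|.$$

Write $\hat X=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$, so that $P(X)=\frac12\operatorname{tr}f(\hat X)$. Put $X_\pm=X\pm tH$. Let $(\lambda_a,u_a)$ and $(\mu_b,v_b)$ be the eigenpairs of $\hat X_-$ and $\hat X_+$. Then
$$u_a^T\big(f'(\hat X_+)-f'(\hat X_-)\big)v_b=\big(f'(\mu_b)-f'(\lambda_a)\big)u_a^Tv_b,$$
and the same identity holds with $f'$ replaced by the identity function. Expand $\langle\hat W,\hat H\rangle$ in the basis $u_av_b^T$. The hypothesis and the Cauchy–Schwarz inequality give
$$2t\langle W,H\rangle^2\le\big\langle\nabla P(X_+)-\nabla P(X_-),H\big\rangle\cdot\tfrac14\operatorname{tr}\hat W^2\big(\chi(\hat X_-)+\chi(\hat X_+)\big).$$
As $t\to0$ the last factor tends to $\frac12\operatorname{tr}\hat W^2\chi(\hat X)$, which is at most the stated denominator. Integrating in $t$ finishes the proof. ∎

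We also use the functions $\phi_\beta(z)=\phi(z)+\beta z$. They satisfy
$$\phi_\beta''=z\phi_\beta'-\phi_\beta=-e^{z^2/2},\qquad\phi_\beta(0)=1,\qquad\phi_\beta'(0)=\beta. \tag{5}$$
Each has one positive zero $\zeta_\beta$, and $\zeta_\beta\to\zeta$ as $\beta\to0$. We take $\beta<0$ to prove Theorem 3.3(a) and $\beta>0$ to prove Theorem 3.3(b).

## B Proof of Theorem 3.1

Since $\mathcal R_g+\gamma\|\cdot\|^2$ is convex, $F$ is strongly convex. It is a lower bound of (1) because $\Psi$ vanishes wherever (1) is finite.

Put $\Xi=\mathcal A^*(b-\mathcal AO)$. Perturbing $O$ to $(I+tE)O$ and to $O(I+tE)$ shows that $\Xi O^T=0$ and $O^T\Xi=0$. By (4) and the Eckart–Young theorem, $O$ minimizes $G(\operatorname{rank}X)+\gamma\|X-O-\Xi/\gamma\|^2$. This gives an affine minorant of $G(\operatorname{rank}\cdot)+\gamma\|\cdot\|^2$, which also minorizes the biconjugate. Hence
$$\mathcal R_g(X)\ge G(j)+2\langle\Xi,X-O\rangle-\gamma\|X-O\|^2,$$
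with equality at $O$.

As $\Psi\ge0=\Psi(O)$, we obtain $F(X)\ge F(O)-\gamma\|X-O\|^2$. All directional derivatives at $O$ are therefore non-negative, so $O$ is the unique minimizer of $F$. Since $F$ agrees with (1) at $O$, the same holds for (1).

For the last claim, consider the function $\Psi(X)+\|\mathcal A(X-Y)\|^2-\gamma\|X-Y\|^2$. It is convex, and by the same argument it is minimized at $Y$. Thus $\|\mathcal A(X-Y)\|\ge\sqrt\gamma\,\|X-Y\|$ on $\Sigma_k$, and a minimizer $O$ over $\Sigma_j$ exists. From $\|\mathcal AO-b\|\le\|\epsilon\|$ we get $\|O-Y\|\le2\|\epsilon\|/\sqrt\gamma$ and $\|\Xi\|_{\rm op}\le a\|\epsilon\|$. These bounds imply $\tilde o_j>0$ and (4). ∎

## C Proof of Theorem 3.2

Put $\bar t=\min(1,|t|)$ and $f_0(t)=\frac2p\bar t^{\,p}-\bar t^{\,2}$. Let $U(Y)=\sum_if_0(\tilde y_i)-kf_0(1)$. Then
$$\frac{\partial}{\partial\tau}\,\tau^2U(X/\tau)=\Big(\frac4p-2\Big)\tau\Big(\sum_i\min(1,\tilde x_i/\tau)^p-k\Big).$$
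Hence $\Psi_0(X)=\sup_\tau\tau^2U(X/\tau)$. Outside $\Sigma_k$ the supremum is attained at the $\tau$ in (3).

The function $f(t)=f_0(t)+t^2$ is $C^1$ and satisfies $f''\ge2(p-1)\bar t^{\,p-2}$ almost everywhere. Lemma A.2 therefore applies with $\chi(t)=\bar t^{\,2-p}/(p-1)$. At the optimal $\tau$, Hölder's inequality gives
$$\sum_i\chi(\tilde x_i/\tau)\le\frac{k\,(n/k)^{2(p-1)/p}}{p-1}\le2ek(L+1)\le\frac s2 .$$
Lemma A.2 with $j=0$, followed by Lemma A.1, yields
$$\Delta_H\Psi_0\ge\|H\|_*^2/s-\|H\|^2. \tag{6}$$

Next we write $H\ne0$ as an average of low rank matrices, as in [19]. The numbers $\pi_i=\min(1,s\tilde h_i/\|H\|_*)$ sum to at most $s$. They are therefore the inclusion probabilities of a random set of at most $s$ indices. Let $V$ keep the singular values in this set, each divided by its $\pi_i$. Then $\mathbb EV=H$ and $\mathbb E\|V\|^2\le\|H\|^2+\|H\|_*^2/s$.

If $V'$ is an independent copy, the span of $V$ and $V'$ lies in $\Sigma_{2s}$. Consequently
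$$\|\mathcal AH\|^2-\|H\|^2=\mathbb E\langle V,(\mathcal A^*\mathcal A-I)V'\rangle\ge-\delta\big(\|H\|^2+\|H\|_*^2/s\big).$$
Adding $\delta$ times (6) gives $\Delta_H(\delta\Psi_0+\|\mathcal A\cdot\|^2)\ge(1-2\delta)\|H\|^2$. ∎

## D Proof of Theorem 3.3(a)

**Lemma D.1.** *For every $K>K_*$ there are $c,C>0$ with the following property. For large $n/k$ there is a continuous spectral $\Psi_1\ge0$ that vanishes on $\Sigma_k$ and satisfies*
$$\Delta_H\Psi_1\ge-C\|H\|^2\ \text{ for all }H,\qquad\Delta_H\Psi_1\ge c\|H\|^2\ \text{ if }\ \|H\|_*^2\ge KkL\|H\|^2 .$$

*Proof.* Choose $\beta<0$ and $K_1$ such that $K_0:=2/\zeta_\beta^2<K_1<K$. All $o(1)$ terms refer to $L\to\infty$ and are uniform in the other variables.

**Step 1: a curved substitute for the nuclear norm.** Let $\omega(z)=ze^{L(z^2-1)}$. Define $f$ by $f(0)=0$ and $f'(t)=k^{-1/2}\omega^{-1}(\sqrt k\,t)$, and put $P(Y)=\sum_if(\tilde y_i)$. Since $\omega'$ is convex, Lemma A.2 applies with $\chi(t)=\omega'(\omega^{-1}(\sqrt k\,t))$. The bound $z\le1+\omega(z)/(2L)$, valid for $z\ge0$, gives
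$$P(Y)\le\|Y\|_*/\sqrt k+\|Y\|^2/(4L). \tag{7}$$

Write $z_i=\omega^{-1}(\sqrt k\,\tilde y_i)$ and $E_i=e^{L(z_i^2-1)}$. Direct computation gives $\chi(\tilde y_i)=(1+2Lz_i^2)E_i$ and $n\chi(0)=k$, as well as
$$Q:=\langle\nabla P(Y),Y\rangle=\frac1k\sum_iz_i^2E_i,\qquad P(Y)=Q-\frac1{2kL}\sum_i(E_i-e^{-L}).$$
Splitting the indices according to whether $Lz_i^2\le\frac12\log L$ shows that
$$\frac1{kL}\sum_iE_i\le\frac1{\sqrt L}+\frac{2Q}{\log L},\qquad\text{and hence}\qquad P(Y)\ge Q-o(1)(1+Q). \tag{8}$$

Call an index $i$ large if $E_i>L^{-1/2}$. Such an index has $z_i\ge1-o(1)$, so there are at most $2Qk\sqrt L$ of them. Split $Y=Y_1+Y_2$ and $Q=Q_1+Q_2$ into the contributions of the large and the remaining indices. Then
$$\|Y_1\|_*/\sqrt k\le(1+o(1))Q_1,\qquad\|Y_2\|^2\le L^{-1/2}Q_2. \tag{9}$$

**Step 2: the term to be subtracted.** As $z$ decreases from $\zeta_\beta$ to $0$, the value $S=\phi_\beta(z)$ increases from $0$ to $1$. Define
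$$h(S)=S-\frac{\phi_\beta'(z)+z\phi_\beta(z)}{2\zeta_\beta}.$$
By (5),
$$h'=1-\frac z{\zeta_\beta},\qquad h''=\frac1{\zeta_\beta|\phi_\beta'(z)|},\qquad2h-Sh'-S=\frac{|\phi_\beta'(z)|}{\zeta_\beta}.$$
Extend $h$ to $S\ge1$ as a $C^2$ function with constant $h''$. On that interval $2h-Sh'-S$ is decreasing. The convex function $h(S)-S$ has its minimum at $S=1$, where it is positive. Thus, for all $S\ge0$,
$$h(S)\ge S,\qquad2h-Sh'-S\le\frac{K_0}{2h''}. \tag{10}$$
Moreover $h(0)>0$, $h'(0)=0$, and $h''$ is positive, bounded and non-decreasing. Hence $h(S)=h(0)+\frac12\int(S-a)_+^2\,d\mu(a)$ for a finite measure $\mu$ with $\mu([0,S])=h''(S)$.

Let $B$ be the convex hull of the two balls $\{\|Y\|\le1\}$ and $\{\|Y\|_*\le\sqrt k\}$. Let $S=S(Y)$ be its gauge. It is $1$-Lipschitz. On $\Sigma_k$ it equals $\|Y\|_*/\sqrt k$, as is seen by testing against the polar factor of $Y$. Define
$$M(Y)=h(0)+\tfrac12\int\operatorname{dist}(Y,aB)^2\,d\mu(a).$$
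If $\Pi_a$ denotes projection onto $aB$, then
$$\operatorname{dist}(Y,aB)\ge(S-a)_+,\qquad\langle Y-\Pi_aY,\Pi_aY\rangle\ge a\operatorname{dist}(Y,aB).$$
The function $\frac12\operatorname{dist}(\cdot,aB)^2$ has the $1$-Lipschitz gradient $Y-\Pi_aY$, and it vanishes near $Y$ when $a>S$. These facts give
$$\begin{gathered}M\ge h(S),\qquad D^2(-M)(Y;H)\ge-h''(S)\|H\|^2,\\ 2M-\langle\nabla M,Y\rangle\le2h(S)-Sh'(S)\le2h(0).\end{gathered}\tag{11}$$

**Step 3: optimizing the scale.** Put
$$U(Y)=P(Y)-\frac{\|Y\|^2}{4L}-M(Y),\qquad R(X)=\sup_{\tau>0}\tau^2U(X/\tau).$$
By (7) and $M\ge h(0)$, the function $R$ is finite, and $R(0)=0$. By (7), (10) and (11), we have $R\le0$ on $\Sigma_k$. Also $U+C\|\cdot\|^2$ is convex for a constant $C$ depending only on $\beta$.

With $Y=X/\tau$, the derivative of $\tau^2U(X/\tau)$ in $\tau$ is
$$\tau\big(2P-Q-2M+\langle\nabla M,Y\rangle\big).$$
For $X\ne0$ it is positive at small $\tau$, by (8) and (11). The function itself tends to $-\infty$ as $\tau\to\infty$. The supremum is therefore attained where the derivative vanishes. There $Q$ is bounded by a constant, and
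$$Q\le2h(S)-Sh'(S)+o(1).$$
By (9) we have $S\le Q_1+o(1)$. Together with (10) this gives
$$Q_2\le\frac{K_0}{2h''(S)}+o(1).$$

Apply Lemma A.2 with $j$ equal to the number of large indices, which is $O(k\sqrt L)$. By (8), the denominator is at most $2kL(Q_2+o(1))$. If $\|H\|_*^2\ge K_1kL\|H\|^2$, we obtain
$$D^2U(Y;H)\ge h''(S)\Big(\frac1{K_0}-\frac1{K_1}-o(1)\Big)\frac{\|H\|_*^2}{kL}.$$
Lemma A.1 now gives $\Delta_HR\ge c\|H\|_*^2/(kL)$ for these $H$, and $\Delta_HR\ge-C\|H\|^2$ for all $H$.

**Step 4: making the penalty non-negative.** Let $q=\lceil k\sqrt L\rceil$ and
$$\Psi_1(X)=\sup\{R(TX):\ T\in\mathbb R^{n\times n},\ \|T\|_{\rm op}\le1,\ \operatorname{rank}(I-T)\le q\}.$$
This function is continuous and spectral, and it is non-positive on $\Sigma_k$. For these $T$ we have $\|TH\|\le\|H\|$ and $\|TH\|_*\ge\|H\|_*-2\sqrt q\,\|H\|$. Since $q=o(kL)$ and $K_1<K$, Step 3 gives both bounds in the lemma.

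It remains to show that $\Psi_1\ge0$. Choose $T$ to lower the first $q$ singular values of $X$ to $\tilde x_q$. If $TX=0$, we are done. Otherwise $Y=TX/\|TX\|$ satisfies $\sqrt k\,\tilde y_i\le L^{-1/4}$, and hence $E_i\le2L^{-1/4}$, for every $i$. Therefore $1=\|Y\|^2\le2L^{-1/4}Q$. By (8), $P(Y)\to\infty$, while $M(Y)$ stays bounded. So $U(Y)>0$, and $R(TX)>0$. ∎

*Proof of Theorem 3.3(a).* Apply Lemma D.1 with some $K'\in(K_*,K)$. The set of unit matrices with $\|H\|_*^2\le K'kL$ has Gaussian width $w\le\sqrt{K'kLd}$. Gordon's theorem [20] gives $\sqrt m\,\|\mathcal AH\|\ge\sqrt{m-1}-w-t$ on this set, with probability at least $1-e^{-t^2/2}$. With probability tending to one, we thus have $\|\mathcal AH\|^2\ge c'$ there, where $c'>0$ depends only on $K$.

Put $\Psi=\frac{c'}{2C}\Psi_1$. For every $H$,
$$\Delta_H\big(\Psi+\|\mathcal A\cdot\|^2\big)\ge\min\Big\{\frac{c'}2,\frac{cc'}{2C}\Big\}\|H\|^2 .$$
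Any $\gamma$ below this minimum will do. ∎

## E Proof of Theorem 3.3(b)

We first identify singular value vectors that occur in the nullspace of $\mathcal A$. We then show that convexity along all of them forces the penalty to be trivial. The scaling of $\mathcal A$ plays no role, so we take its entries to be $N(0,1)$.

### E.1 Singular values in the nullspace

**Lemma E.1.** *Suppose that $m=O(kdL)$, and fix $\eta\in(0,\frac12)$. There is $c>0$ such that, with $n_0=\lfloor cn\rfloor$, the following holds with probability tending to one. Let $v,w\in\mathbb R^{n_0}$ have disjoint supports and satisfy*
$$\sqrt m\,\|v\|\le(1-2\eta)\sqrt d\,\|w\|_1,\qquad\|w\|_\infty\le\frac{\|w\|_1}{kL^2}.$$
*Then the nullspace of $\mathcal A$ contains a matrix whose non-zero singular values are the non-zero entries of $|v+w|$.*

*Proof.* Put $t=(1-\eta)\sqrt d$ and $r=\lceil m/n_0\rceil=O(kL)$. Let $\|Z\|_{(r)}$ be the sum of the $r$ largest singular values of $Z$. We claim that for small $c$, with probability tending to one, every $Z=\mathcal A^*y$ with $\|y\|=1$ satisfies
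$$\tilde z_{3n_0}\ge t,\qquad\|Z\|_{(r)}\le3r\sqrt d. \tag{12}$$
We use standard Gaussian estimates, for which see [21].

For the second bound, Chevet's inequality shows that the mean of the supremum over $y$ is at most $\sqrt{mr}+r\sqrt d\le2r\sqrt d$. Gaussian concentration gives the claim.

For the first bound, fix $y$. By the Marchenko–Pastur law, $\tilde z_{4n_0}\ge(1-\eta/2)\sqrt d$ with probability tending to one, provided that $c$ is small. The Frobenius distance from $Z$ to the set $\{\tilde z_{3n_0}\le t\}$ is then at least a constant times $n$. By concentration, half of this bound holds with probability $1-e^{-c'n^2}$. Since $\|\mathcal A\|=O(n)$ and $m=o(n^2)$, a union bound over a net of small constant mesh covers all $y$.

We may also assume that the squared entries of $\mathcal A$ have average $1+o(1)$. Averaging over rotations then gives a matrix $Y$ with singular values $|v|$ and $\|\mathcal AY\|\le(1+o(1))\sqrt m\,\|v\|$.

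The case $w=0$ is trivial. Otherwise, consider the matrices with singular values $|w|$ whose row and column spaces are orthogonal to those of $Y$. Let $X$ minimize $\|\mathcal A(Y+X)\|$ among them. Suppose that $y=\mathcal A(Y+X)\ne0$, and put $Z=-\mathcal A^*y/\|y\|$. Then
$$\langle Z,X\rangle\le\|\mathcal AY\|. \tag{13}$$

Let $X=U_1DV_1^T$ be a thin SVD. By (12) and interlacing, there are matrices $U_2,V_2$ with $n_0$ orthonormal columns, orthogonal to the column and row spaces of $Y+X$, such that $U_2^TZV_2$ is diagonal with entries at least $t$. For a matrix $\Gamma$ with $n_0$ rows, consider the feasible curve
$$X(s)=[U_1\ U_2]\,e^{s\Omega}\begin{pmatrix}D&0\\0&0\end{pmatrix}e^{-s\Omega}\,[V_1\ V_2]^T,\qquad\Omega=\begin{pmatrix}0&-\Gamma^T\\\Gamma&0\end{pmatrix}.$$
Put $Z_1=U_1^TZV_1$, and let $B$ be the symmetric part of $\frac12(Z_1D+DZ_1)$. Differentiating twice gives
$$\tfrac12\langle Z,X''(0)\rangle\ge\operatorname{tr}\Gamma(tD-B)\Gamma^T .$$
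By minimality, the left side is non-positive whenever $\mathcal AX'(0)=0$. This last condition consists of $m$ linear equations in $\Gamma$. Hence $tD-B$ has at most $m/n_0\le r$ positive eigenvalues. Therefore
$$t\|w\|_1-\langle Z,X\rangle=\operatorname{tr}(tD-B)\le\|tD-B\|_{(r)}\le4r\sqrt d\,\|w\|_\infty=o(1)\sqrt d\,\|w\|_1 .$$
With (13), this gives $1-\eta\le1-2\eta+o(1)$, a contradiction. So $Y+X$ lies in the nullspace. ∎

### E.2 Convexity in these directions

Let $\ell=\log N$. Call a vector in $\mathbb R^N$ *admissible* if it equals $v+w$, where $v$ and $w$ have disjoint supports and
$$\|w\|_1^2\ge K\ell\,\|v\|^2,\qquad\|w\|_\infty\le\ell^{-3}\|w\|_1 .$$

**Lemma E.2.** *Let $K<K_*$ and let $N$ be large in terms of $K$. Let $r:\mathbb R^N\to[0,\infty)$ be continuous, invariant under signed permutations, and zero on the coordinate axes. Suppose that $r(x)\le M\|x\|_1^2$ for some $M$, and that $r$ is convex on every line with an admissible direction. Then $r=0$.*

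*Proof.* We build a martingale with admissible increments that ends close to an axis. One coordinate follows a random walk. Blocks of small coordinates supply the part $w$ of each increment. When the walk approaches zero, one block is merged into it.

Choose $\beta>0$ and $\theta<1<q$ such that $K\zeta_\beta^2<2\theta$ and $q\theta<1$. We then take $\alpha>0$ small, next an integer $T$ large, and finally $N$ large. The constants $c,C$ depend only on $K$. The terms $O(\cdot)$ and $o(\cdot)$ may also depend on $\alpha$ and $T$. The *mass* of a non-negative vector is the sum of its entries.

**Step 1: the starting point.** Suppose that $r\ne0$. After rescaling $r$ and its argument, we have $r\le\|\cdot\|_1^2$, and $r(x)\ge\alpha^2/2$ for some $x\ge0$ of mass $\alpha$. Take $x$ to be a maximizer of $r$ on this simplex, with the largest Euclidean norm among the maximizers.

Then $x$ has fewer than $2\lceil\ell^3\rceil$ non-zero entries. Otherwise there is an admissible vector on its support with entries $\pm1$ and sum zero. Moving along it would give a maximizer of larger norm.

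**Step 2: the walk.** Let $z_0>0$ be the maximum point of $\phi_\beta$, and put $\xi_*=\phi_\beta(z_0)$. For $\xi=\phi_\beta(z)$ with $z\in(z_0,\zeta_\beta]$, define
$$\nu(\xi)=-\phi_\beta'(z),\qquad u(\xi)=z\xi+\nu(\xi).$$
By (5), $\nu'=-z-\xi/\nu$ and $u'=-2\xi/\nu$. With $\mathcal L=\frac12(\nu^2\partial_\xi^2-\xi\partial_\xi)$, it follows that
$$\mathcal L\nu=0,\quad\nu'(0)=-\zeta_\beta,\qquad\mathcal Lu=-u,\quad u'(0)=0. \tag{14}$$
On $[0,\xi_*)$, the function $\nu$ decreases from $\nu(0)=e^{\zeta_\beta^2/2}/\zeta_\beta>1$ to $0$. The function $u$ decreases to $u_*=z_0\xi_*>0$.

Put $\varepsilon=1/(2\lceil\ell^2\rceil)$ and $s_i=1+i\varepsilon^2$, and define $I$ by $s_I=T$. Start from $S_0=\alpha$ and write $\xi_i=S_i/\sqrt{s_i}$. There are two kinds of steps.

- If $S_i\ge\varepsilon\nu(0)$, take a *walk step*: $S_{i+1}=S_i\pm\varepsilon\nu(\xi_i)$ with a fair sign, and $c_i=0$.
- Otherwise take a *refill*: $S_{i+1}=S_i+c_i$ with $c_i=\varepsilon$.

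Stop at the first time $\iota$ at which $\nu(\xi_\iota)\le T^{-2}$ or $\iota=I$. For large $N$, the $\xi_i$ stay in a fixed compact subset of $[0,\xi_*)$. Let $\mathbb E_i$ denote expectation given the walk up to time $i$. The process $S_i-\sum_{j<i}c_j$ is a martingale and $S_i$ is bounded. Hence the expected number of refills after any time is $O(1/\varepsilon)$.

For a smooth function $J(\xi,s)$, a walk step changes the conditional mean of $J(\xi_i,s_i)$ by $\varepsilon^2(\partial_s+\mathcal L/s_i)J+O(\varepsilon^3)$. A refill changes it by $\partial_\xi J(0,s_i)\,c_i/\sqrt{s_i}+O(\varepsilon^2)$. The errors sum to $O(\varepsilon)$ in conditional expectation.

First take $J=s^{1+c}(u-u_*/2)$ with $c=u_*/(2u(0))\le\frac12$. By (14) its drift is non-positive. Therefore
$$\mathbb E\,s_\iota^{1+c}\le C,\qquad\mathbb E\big[\nu(\xi_\iota)+T^{-2}\big]\le CT^{-1-c}. \tag{15}$$

Set $c_j=0$ for $\iota\le j<I$, and set
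$$c_I=\sqrt T\,\big(\nu(\xi_\iota)+T^{-2}\big)/\zeta_\beta,\qquad m_j(i)=\mathbb E_ic_j .$$
Now take $J=\nu$. By (14), for $i\le\iota$,
$$\zeta_\beta\sum_{j=i}^I\frac{m_j(i)}{\sqrt{s_j}}=\nu(\xi_i)+T^{-2}+O(\varepsilon)\ge\nu(\xi_i). \tag{16}$$
The total mass $S_i+\sum_{j\ge i}m_j(i)$ equals $\mathbb E_i[S_\iota+c_I]$. It is always at most $C\sqrt T$. At time $0$ it is at most $C$, by (15).

**Step 3: stirring a block.** Let $y\ge0$ have mass $\mu>0$, and let $|a|\le1$ and $0<\sigma\le1$. We define a vector $\lambda$ on the support of $y$. If $|a|\ge\sigma$, all entries of $\lambda$ equal $a$. Otherwise $\lambda$ is a vertex of the polytope
$$\Big\{\lambda:\ |\lambda_l|\le\sigma,\ \sum_ly_l\lambda_l=a\mu\Big\}$$
that maximizes $a\sum_ly_l^q\lambda_l$. All but at most one of its entries then equal $\pm\sigma$.

*Stirring* replaces $y$ by $y\pm y\lambda$, with a fair sign and entrywise products. The mass becomes $\mu(1\pm a)$, and
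$$\|y\lambda\|_1\ge\sigma(\mu-\|y\|_\infty),\qquad\|y\lambda\|_\infty\le\|y\|_\infty. \tag{17}$$

Consider the potential $\Phi(y)=\mu^{1-q}\sum_ly_l^q$, with $\Phi(0)=0$. If $|a|\ge\sigma$, stirring leaves its mean unchanged. Otherwise the $l$-th term is multiplied on average by
$$1+\tfrac12q(q-1)(\lambda_l-a)^2+O(\sigma^3).$$
The constant vector $a$ belongs to the polytope. Our choice of $\lambda$ therefore gives $\sum_ly_l^q(\lambda_l-a)^2\le\sigma^2\sum_ly_l^q$. Thus one stirring multiplies the mean of $\Phi$ by at most
$$\exp\big(\tfrac12q(q-1)\sigma^2+O(\sigma^3)\big). \tag{18}$$

**Step 4: merging.** Let $y\ge0$ have $n_y\ge2$ non-zero entries. Take $\lambda$ as in Step 3 with $a=0$ and $\sigma=1$. A *merging step* replaces $y$ by $y\pm v$, with a fair sign, where $v=\min(1,\varepsilon/\|y\lambda\|)\,y\lambda$. It preserves mass, and $\|v\|\le\varepsilon$.

If $v=y\lambda$, the mean support size afterwards is at most $(n_y+1)/2\le\frac34n_y$. Otherwise the mean of $\|y\|^2$ grows by $\varepsilon^2$. In both cases the non-negative quantity
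$$4\log n_y+\big(\|y\|_1^2-\|y\|^2\big)/\varepsilon^2$$
decreases by at least $1$ in mean. Hence the expected number of merging steps needed to reach a single coordinate is at most
$$4\ell+\|y\|_1^2/\varepsilon^2. \tag{19}$$

**Step 5: the martingale.** Outside the support of $x$, place blocks $j=0,\dots,I$. Each has $\lfloor N/(2I+2)\rfloor=N^{1-o(1)}$ equal entries, and block $j$ has mass $m_j(0)$. Adding a block $w$ cannot decrease $r$, because $w$ is admissible and
$$r(x)\le\tfrac12\big(r(x+w)+r(x-w)\big)=r(x+w).$$
Block $j$ is always stirred with the parameter $\sigma_j=\varepsilon\sqrt{2\theta\ell/s_j}$. Blocks of mass zero are ignored.

First merge $x$ into one coordinate, which has value $S_0$. Then run the walk in that coordinate, according to the following rules.

- At a walk step, the martingale property gives $m_j(i+1)=m_j(i)(1\pm a_j)$ with $|a_j|\le1$. Stir each remaining block $j$ with $a=a_j$, using the sign of the walk step.
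- At a refill, block $i$ has mass $c_i$. Merge it together with the walking coordinate. The surviving coordinate has value $S_{i+1}$ and continues the walk.
- During every merging step, stir all remaining blocks with $a=0$, using the sign of that step. These signs are independent of the walk.

We abort if the initial merging needs more than $\varepsilon^{-2}/2$ steps. By (19) and two successive applications of Markov's inequality, this has probability at most $C\alpha^4$. The total mass is still at most $C$ at that point.

We also abort if the later mergings need more than $\varepsilon^{-2}/2$ steps in total. Their expected number is $O(\ell/\varepsilon)$, so this has probability $o(1)$.

Block $j$ is therefore stirred at most $j+\varepsilon^{-2}=s_j/\varepsilon^2$ times. Its initial potential is at most $N^{1-q+o(1)}$. The factors in (18) multiply to at most $N^{q(q-1)\theta+o(1)}$. Put $\kappa=(q-1)(1-q\theta)/(2q)>0$, and abort also if an entry of a remaining block exceeds $N^{-\kappa}$. We have $\|y\|_\infty^q\le\mu^{q-1}\Phi(y)$. The maximal inequality for non-negative supermartingales, with a union bound over the $O(\ell^4)$ blocks, shows that this last event has probability $o(1)$.

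Before an abort, every increment has the form $v+w$, where $w$ comes from the stirred blocks. Write $\nu$ for the value of $\nu(\xi_i)$ at the current time. During a merging, the current time is that of the state being formed. Then $\|v\|\le\varepsilon\nu$, because $\nu\ge1$ during mergings. By (16) and (17),
$$\|w\|_1\ge\frac{\sqrt{2\theta\ell}}{\zeta_\beta}\,\varepsilon\nu-o(\varepsilon)\ge\sqrt{K\ell}\,\varepsilon\nu,\qquad\|w\|_\infty\le N^{-\kappa}\le\ell^{-3}\|w\|_1,$$
where we used $\nu\ge T^{-2}$. Every increment is thus admissible. Hence $r$ is a submartingale along the process, which has a bounded number of steps.

**Step 6: the final value.** If there is no abort, the process ends at $S_\iota e+y$. Here $e$ is a coordinate vector, and $y$ is block $I$, which has mass $c_I$ and is admissible. Convexity along $y$ and $r(S_\iota e)=0$ give
$$r(S_\iota e+y)\le\frac{c_I}{c_I+S_\iota}\,r\Big(S_\iota e+\frac{c_I+S_\iota}{c_I}\,y\Big)\le4c_I(c_I+S_\iota)\le CT\big(\nu(\xi_\iota)+T^{-2}\big).$$
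On the abort events we use $r\le\|\cdot\|_1^2$. Taking expectations and applying (15), we obtain
$$\alpha^2/2\le r(x)\le C\alpha^4+CT^{-c}+o(1).$$
This is false when $\alpha$, $T$ and $N$ are chosen in the stated order. ∎

### E.3 Completion of the proof

Choose $K'\in(K,K_*)$, and choose $\eta$ with $(1-2\eta)^2K'>K$. We work on the event of Lemma E.1, which does not depend on $R$. Put $N=\lfloor n_0/k\rfloor$, so that $\log N=L-O(1)$.

For $x\in\mathbb R^N$, let $D(x)$ be the diagonal matrix in which each $x_i$ appears $k$ times, padded with zeros. Let $R_0$ be an upper bound for $R$ on $\Sigma_k$, and define
$$r(x)=\big(R(D(x))-R_0\big)_+ .$$
This function is continuous, invariant under signed permutations, and zero on the axes. Every $x$ is a convex combination of the vectors $\pm\|x\|_1e_i$. Convexity of $R+\|\mathcal A\cdot\|^2$ therefore gives $r(x)\le k\|\mathcal A\|^2\|x\|_1^2$.

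Let $v+w$ be admissible for $K'$. Repeating its entries $k$ times gives a vector that satisfies the conditions of Lemma E.1. So $D(v+w)=UHV^T$ for orthogonal $U,V$ and some $H$ in the nullspace. Since $R$ is spectral and convex along $H$, the function $r$ is convex along $v+w$. Lemma E.2 now gives $r=0$.

In particular, $R$ is bounded above on a line $\mathbb RH$ with $H\ne0$ and $\mathcal AH=0$. A finite convex function that is bounded above on a line is constant on every parallel line. Applied to $R+\|\mathcal A\cdot\|^2$, this gives $R(X+tH)=R(X)$ for all $X$ and $t$. Because $R$ is spectral, the same holds with $H$ replaced by any $UHV^T$. These matrices span $\mathbb R^{n\times n'}$, so $R$ is constant. ∎
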